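\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dotp}[1]{\langle #1\rangle}

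\title{Sharp convergence rates for weighted and sparse averages\\ of primal-dual splitting iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ steps of a primal-dual splitting scheme, the primal-dual gap is $O(1/k)$ at the average of all iterates and $O(1/\sqrt{k})$ at the last iterate. Individual iterates are often sparse or of low rank, and averaging can destroy this structure.

We determine the rates between these two extremes for the proximal point algorithm, forward-backward splitting, and relaxed Peaceman-Rachford splitting (the last with one Lipschitz term), run with constant metric, stepsize, and relaxation. For every averaging rule that is independent of the problem and starts at a uniformly random time, we express the worst-case root mean square gap, up to constant factors, through the Fourier transform of the weights. We then show that the best worst-case gap obtainable from $m$ of the first $k$ iterates has order $m^{-3/4}k^{-1/2}+k^{-1}$. A randomized rule attains this rate. The lower bound holds for the Chambolle-Pock method on a piecewise linear problem of dimension $O(k)$, and it covers all affine combinations, even those chosen with hindsight. Thus, in the worst case, order $k^{2/3}$ iterates are necessary and sufficient for the rate $O(1/k)$. The number rises to order $k$ for deterministic averages fixed in advance, and for the proximal point algorithm with decreasing metrics. It drops to $O(\sqrt{k\log k})$ when the iteration is affine.
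\end{abstract}

\section{Introduction}
Primal-dual splitting schemes solve a convex problem by applying an operator splitting method to the joint optimality conditions of the problem and its dual. A typical target is
\begin{equation}\label{eq:model}
\operatorname*{minimize}_{x}\; f(x)+g(x)+\psi(Bx),
\end{equation}
where $f$, $g$, and $\psi$ are closed, proper, and convex, and $B$ is linear. The methods of Chambolle and Pock \cite{CP}, Condat \cite{Condat}, and V\~u \cite{Vu} need only proximal maps, gradients, and products with $B$ and $B^*$.

Davis \cite{Davis} placed a large class of these methods in one framework and proved two rates for the primal-dual gap. The \emph{ergodic} iterate, which is the average of all iterates, has gap $O(1/k)$. The \emph{nonergodic}, or last, iterate has gap $O(1/\sqrt k)$, and $o(1/\sqrt k)$ on each fixed problem. His reason for studying the slower output was structural: the last iterate is produced by a proximal map, so it tends to be sparse or of low rank, and an average need not be.

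\medskip\noindent\textbf{Application: Low-rank matrix recovery.}
Let $x$ be a matrix, let $f$ be a multiple of the nuclear norm, and let $\psi$ be a robust loss. Each primal iterate comes from singular value thresholding and can be stored in factored form. If the iterates have rank at most $r$, then an average of $m$ of them has rank at most $mr$. The two rates above offer rank $r$ with gap $O(k^{-1/2})$, or rank $O(rk)$ with gap $O(k^{-1})$. We will obtain rank $O(rk^{2/3})$ with root mean square gap $O(k^{-1})$ from the same run.

\subsection{Goals, challenges, and approaches}
We ask how the gap depends on the averaging weights, and how many iterates must be combined to reach a given accuracy.

The two extremes are well understood. Lower bounds for last iterates appear in \cite{DY,Golowich,LY}. Last and averaged iterates on bilinear problems are compared in \cite{AHLL}, and \cite{CSYZZ} shows that the ergodic rate need not extend to the KKT residual. Polynomially increasing weights retain the rate $O(1/k)$ \cite{GKG}, but they use every iterate. Sampling $m$ iterates independently, as in Maurey's empirical method \cite{Pisier}, gives the rate $O((mk)^{-1/2})$. This interpolates between the extremes but needs $m$ of order $k$ to match the ergodic rate. A different remedy is to change the algorithm: anchoring \cite{Lieder} and nonstationary parameters \cite{TZ} give last iterates with rate $O(1/k)$. Our results, including all lower bounds, concern the unmodified iterations.

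Our contributions are as follows. Parts (i)--(iii) assume constant parameters (Assumption~\ref{as:main}).
\begin{enumerate}
\item[(i)] Let $w=(w_0,\dots,w_k)$ be deterministic or random averaging weights that do not depend on the problem. If averaging starts at a uniformly random time between $k$ and $2k$, then the worst-case root mean square gap has the same order as
\[
\max_{0\le\omega\le\pi}\ \frac{\omega}{1+k\omega^2}\Big(\E\Big|\sum_j w_je^{\ii\omega j}\Big|^2\Big)^{1/2}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The orders $1/k$ and $1/\sqrt k$ are the smallest and largest that this expression can have.
\item[(ii)] The best worst-case gap obtainable from $m$ iterates has order $m^{-3/4}k^{-1/2}+k^{-1}$ (Theorems~\ref{thm:sparseupper} and~\ref{thm:sparselower}). The upper bound uses equal weights at random times drawn before the run. The lower bound allows signed weights chosen after the run, so it also covers extrapolation from the iterates.
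\item[(iii)] Deterministic averages fixed in advance need order $k$ iterates to guarantee the rate $O(1/k)$ (Theorem~\ref{thm:fixed}). For affine iterations, $O(\sqrt{k\log k})$ iterates give that rate in expectation (Proposition~\ref{prop:affine}). In particular, quadratic and bilinear problems are not the worst case.
\item[(iv)] For the unrelaxed proximal point algorithm with nonincreasing, uniformly positive metrics, the best worst-case gap from $m$ iterates has order $(mk)^{-1/2}$ (Theorem~\ref{thm:variable}).
\end{enumerate}

The upper bounds use the fact that the \emph{second} differences of the iterates are square summable, with tails of order $1/k$. The main difficulty lies in the lower bounds. In a linear averaged iteration, an oscillation of frequency $\omega$ decays at least like $e^{-c\omega^2j}$, so frequencies much larger than $k^{-1/2}$ disappear. We show that a convex function can couple a slowly decaying component to faster oscillations and keep the latter undamped for $k$ steps.

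Several ingredients are classical. Stratified sampling and lower bounds by test functions adapted to the nodes come from numerical integration \cite{Bakhvalov,Haber}. Prescribing an orbit first and constructing the map afterward is a standard source of counterexamples \cite{GL}. We carry it out with the convex interpolation inequalities used in performance estimation \cite{THG}.

\subsection{Definitions, notation and some facts}
Let $\vH$ be a real Hilbert space and let $\Gamma_0(\vH)$ be the set of closed, proper, convex functions on it. For a bounded self-adjoint map $U\succcurlyeq\rho I$ with $\rho>0$, we write $\dotp{\vx,\vz}_U=\dotp{U\vx,\vz}$ and $\|\vx\|_U^2=\dotp{\vx,\vx}_U$. The resolvent of $A$ is $J_A=(I+A)^{-1}$. For $\theta\in(0,1)$, a map $F$ is \emph{$\theta$-averaged} in $\|\cdot\|_U$ if $F=(1-\theta)I+\theta N$ with $N$ nonexpansive. Equivalently \cite{BC},
\begin{equation}\label{eq:averaged}
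\|F\vx-F\vz\|_U^2+\tfrac{1-\theta}{\theta}\|(I-F)\vx-(I-F)\vz\|_U^2\le\|\vx-\vz\|_U^2\qquad(\vx,\vz\in\vH).
\end{equation}

For a sequence $Y$ and an integer $b\ge1$, define
\[
(\Delta Y)_j=Y_{j+1}-Y_j,\qquad (A_bY)_j=\frac1b\sum_{l=0}^{b-1}Y_{j+l}.
\]
These operators commute, and $(\Delta A_bY)_j=(Y_{j+b}-Y_j)/b$. If $Y$ has finite support, we set $\widehat Y(\omega)=\sum_jY_je^{\ii\omega j}$, complexifying the space when needed. We use Parseval's identity together with the bounds $2|\omega|/\pi\le|e^{\ii\omega}-1|\le|\omega|$ for $|\omega|\le\pi$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $\alpha$ and $\lambda$ below in upper bounds on the gap, and only on $\lambda$ and $\sigma$ in Section~\ref{sec:construction} and the lower bounds derived from it.

\section{The splitting schemes}
\subsection{Problem and algorithms}
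We work with the model of \cite{Davis}, which includes the optimality conditions of \eqref{eq:model} and of its extensions with sums and infimal convolutions.

\begin{problem}[Prototype problem]\label{prob:main}
Given $\vf,\vg\in\Gamma_0(\vH)$ and a bounded linear map $\vS=-\vS^*$, find $\vx$ such that $0\in\partial\vf(\vx)+\partial\vg(\vx)+\vS\vx$.
\end{problem}

Fix a metric $U\succcurlyeq\rho I$, a stepsize $\gamma>0$, and a relaxation parameter $\lambda$. Each of the following algorithms has the form
\begin{equation}\label{eq:iteration}
\vz^{j+1}=\vz^j+\lambda(T\vz^j-\vz^j)
\end{equation}
and outputs a point $\vx^j$ at step $j$.
\begin{enumerate}
\item \textbf{Proximal point algorithm (PPA).} Here $\vg=0$, $\alpha=1/2$, and
\[\vx^j=T\vz^j=J_{\gamma U^{-1}(\partial\vf+\vS)}\vz^j.\]
\item \textbf{Forward-backward splitting (FBS).} Here $\nabla\vg$ is $(1/\beta)$-Lipschitz, $\gamma<2\beta\rho$, $\alpha=2\beta\rho/(4\beta\rho-\gamma)$, and
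\[\vx^j=T\vz^j=J_{\gamma U^{-1}(\partial\vf+\vS)}\big(\vz^j-\gamma U^{-1}\nabla\vg(\vz^j)\big).\]
\item \textbf{Relaxed Peaceman-Rachford splitting (PRS).} Here $\vg$ is $L$-Lipschitz, $\vartheta\in\R$, $\alpha=1/2$, and $T\vz^j=\vz^j+\vx^j-\vx_\vg^j$, where
\[\vx_\vg^j=J_{\gamma U^{-1}(\partial\vg+(1-\vartheta)\vS)}\vz^j,\qquad \vx^j=J_{\gamma U^{-1}(\partial\vf+\vartheta\vS)}(2\vx_\vg^j-\vz^j).\]
\end{enumerate}
In each case $T$ is $\alpha$-averaged in $\|\cdot\|_U$ \cite[Section 2.2]{Davis}.

\begin{assump}\label{as:main}
The parameters $U$, $\gamma$, and $\lambda\in(0,1/\alpha)$ are constant, and $T$ has a fixed point $\vz^*$.
\end{assump}

This assumption holds everywhere except in Section~\ref{sec:variable}. We put $R=\|\vz^0-\vz^*\|_U$. The pre-primal-dual gap of \cite{Davis} and its restriction to a ball are
\begin{align*}
\cG(\vx';\vx)&=\vf(\vx')+\vg(\vx')-\vf(\vx)-\vg(\vx)-\dotp{\vS\vx',\vx},\\
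\Gap_D(\vx')&=\max\Big\{0,\ \sup\{\cG(\vx';\vx):\vx\in\operatorname{dom}(\vf+\vg),\ \|\vx-\vz^*\|_U\le D\}\Big\}.
\end{align*}
See \cite[Section 5.1]{Davis} for conditions under which the gap bounds the primal and dual objective errors.

\subsection{Convergence properties}
Define $\vv^j=\vz^j-\vz^{j+1}$ and $q_j=\dotp{\vv^j,\vz^j-\vz^*}_U$. The estimates on $\vv^j$ below are standard; see \cite{DY}.

\begin{lemma}[Summable sequences]\label{lem:sums}
For all $j,n\ge0$, we have $\|\vz^j-\vz^*\|_U\le R$, $0\le q_j\le R\|\vv^j\|_U$, and
\[
\sum_{j\ge0}\big(\|\vv^j\|_U^2+q_j\big)\le CR^2,\qquad
\sum_{j\ge n}\|\vv^{j+1}-\vv^j\|_U^2\le\frac{CR^2}{n+1},\qquad
\sum_{j\ge n}|q_{j+1}-q_j|^2\le\frac{CR^4}{n+1}.
\]
\end{lemma}
\begin{proof}
The map in \eqref{eq:iteration} is $\alpha\lambda$-averaged. Put $c_0=(1-\alpha\lambda)/(\alpha\lambda)$ and apply \eqref{eq:averaged} to the pairs $(\vz^j,\vz^*)$ and $(\vz^j,\vz^{j+1})$:
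\[
\|\vz^{j+1}-\vz^*\|_U^2+c_0\|\vv^j\|_U^2\le\|\vz^j-\vz^*\|_U^2,\qquad
\|\vv^{j+1}\|_U^2+c_0\|\vv^{j+1}-\vv^j\|_U^2\le\|\vv^j\|_U^2.
\]
Thus $\|\vv^j\|_U^2$ is nonincreasing with sum at most $R^2/c_0$, and so $\|\vv^n\|_U^2\le R^2/(c_0(n+1))$. Summing the second inequality over $j\ge n$ gives the bound on the differences of $\vv^j$. The remaining claims follow from
\begin{align*}
2q_j&=\|\vz^j-\vz^*\|_U^2-\|\vz^{j+1}-\vz^*\|_U^2+\|\vv^j\|_U^2,\\
q_{j+1}-q_j&=\dotp{\vv^{j+1}-\vv^j,\vz^{j+1}-\vz^*}_U-\|\vv^j\|_U^2.\qedhere
\end{align*}
\end{proof}

\subsection{The fundamental inequality}
We need a form of the inequality in \cite[Section 2.3]{Davis} that allows arbitrary averaging weights. Set $K_D=0$ for PPA and FBS. For PRS, set
\[
K_D=\frac{\gamma}{\sqrt\rho}\Big(L+|1-\vartheta|\sup_{\|\vx-\vz^*\|_U\le D}\|\vS\vx\|\Big).
\]

\begin{proposition}[Gap of a weighted average]\label{prop:fundamental}
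If $w$ is a finitely supported probability vector, then
\begin{equation}\label{eq:fundamental}
\gamma\lambda\,\Gap_D\Big(\sum_jw_j\vx^j\Big)\le\sum_jw_jq_j+(D+K_D)\Big\|\sum_jw_j\vv^j\Big\|_U.
\end{equation}
\end{proposition}
\begin{proof}
Put $\vu^j=\vz^j-T\vz^j=\vv^j/\lambda$ and fix $\vx\in\operatorname{dom}(\vf+\vg)$. For FBS, we have $\gamma^{-1}U\vu^j-\nabla\vg(\vz^j)-\vS\vx^j\in\partial\vf(\vx^j)$. Convexity and the descent lemma give
\[
\vg(\vx^j)-\vg(\vx)\le\dotp{\nabla\vg(\vz^j),\vx^j-\vx}+\|\vu^j\|^2/(2\beta).
\]
Since $\vS$ is skew and $\gamma<2\beta\rho$, we obtain
\begin{equation}\label{eq:onestep}
\gamma\cG(\vx^j;\vx)\le\dotp{\vu^j,\vx^j-\vx}_U+\|\vu^j\|_U^2=\dotp{\vu^j,\vz^j-\vx}_U.
\end{equation}
The same argument covers PPA. Jensen's inequality now gives \eqref{eq:fundamental} for these two algorithms.

For PRS, we have $\vu^j=\vx_\vg^j-\vx^j$. Put $\vx_\vS^j=\vartheta\vx^j+(1-\vartheta)\vx_\vg^j$. There are subgradients $\vf'\in\partial\vf(\vx^j)$ and $\vg'\in\partial\vg(\vx_\vg^j)$ such that
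\[
\gamma\big(\vg'+(1-\vartheta)\vS\vx_\vg^j\big)=U(\vz^j-\vx_\vg^j),\qquad \gamma(\vf'+\vg'+\vS\vx_\vS^j)=U\vu^j.
\]
Because $\dotp{\vS\vx_\vS^j,\vx^j}=-(1-\vartheta)\dotp{\vS\vx_\vg^j,\vu^j}$, the subgradient inequalities yield
\begin{align*}
\gamma\big(\vf(\vx^j)+\vg(\vx_\vg^j)-\vf(\vx)-\vg(\vx)-\dotp{\vS\vx_\vS^j,\vx}\big)
&\le\dotp{\vu^j,\vx^j-\vx}_U+\dotp{\vu^j,\vz^j-\vx_\vg^j}_U\\
&\le\dotp{\vu^j,\vz^j-\vx}_U.
\end{align*}
Apply Jensen's inequality, and then replace the averages of $\vx_\vg^j$ and $\vx_\vS^j$ by the average of $\vx^j$. This changes the left side by at most $\gamma(L+|1-\vartheta|\|\vS\vx\|)\|\sum_jw_j\vu^j\|$, which accounts for $K_D$.
\end{proof}

\section{Convergence of weighted averages}
For uniform weights, both sums in \eqref{eq:fundamental} are controlled by telescoping. For general weights, we treat them as convolutions.

\begin{definition}[Averaging rules]
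Let $k\ge1$. An \emph{averaging rule of length $k$} is a possibly random probability vector $w=(w_0,\dots,w_k)$ whose distribution does not depend on the problem. We define
\[
\overline\vx_{w,\tau}=\sum_{j=0}^kw_j\vx^{\tau+j},\qquad
\Phi_k(w)=\max_{0\le\omega\le\pi}\frac{\omega}{1+k\omega^2}\big(\E|\widehat w(\omega)|^2\big)^{1/2}.
\]
\end{definition}

Taking $\omega=1/k$ for the lower bound and using $|\widehat w|\le1$ for the upper bound, we find
\begin{equation}\label{eq:range}
\frac{\cos1}{k+1}\le\Phi_k(w)\le\frac1{2\sqrt k}.
\end{equation}

\begin{lemma}\label{lem:parseval}
Let $(Y_j)_{j\ge0}$ be a sequence in a Hilbert space such that, for all $n\ge0$,
\[
\|Y_n\|\le M,\qquad\sum_{j\ge0}\|\Delta Y_j\|^2\le M^2,\qquad\sum_{j\ge n}\|\Delta^2Y_j\|^2\le\frac{M^2}{n+1}.
\]
Then every averaging rule $w$ of length $k$ satisfies
\[
\frac1{k+1}\sum_{\tau=k}^{2k}\E\Big\|\sum_jw_j\Delta Y_{\tau+j}\Big\|^2\le CM^2\Phi_k(w)^2,
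\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a smooth function $\chi$ that equals $1$ on $[1,4]$ and vanishes outside $[1/2,5]$. Put $Y_j=Y_0$ for $j<0$, $\chi_j=\chi(j/k)$, and $Z_j=\chi_jY_j$. Then $\Delta Z_j=\Delta Y_j$ for $k\le j\le3k$, and $\sum_j\|Z_j\|^2\le CkM^2$. Moreover,
\[
\Delta^2Z_j=\chi_j\Delta^2Y_j+2(\Delta\chi_j)\Delta Y_{j+1}+(\Delta^2\chi_j)Y_{j+2}.
\]
We have $|\Delta\chi_j|\le C/k$ and $|\Delta^2\chi_j|\le C/k^2$, and only $O(k)$ terms are nonzero. Hence $\sum_j\|\Delta^2Z_j\|^2\le CM^2/k$. Parseval's identity gives
\[
\int_{-\pi}^\pi(1+k\omega^2)^2\|\widehat Z(\omega)\|^2\,d\omega\le CkM^2.
\]
Since $|\widehat w|$ is even, a second application gives
\[
\sum_{\tau\in\Z}\E\Big\|\sum_jw_j\Delta Z_{\tau+j}\Big\|^2
\le\frac1{2\pi}\int_{-\pi}^\pi\omega^2\,\E|\widehat w(\omega)|^2\,\|\widehat Z(\omega)\|^2\,d\omega\le CkM^2\Phi_k(w)^2.\qedhere
\]
\end{proof}

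\begin{theorem}[Convergence of shifted averages]\label{thm:upper}
Run PPA, FBS, or PRS under Assumption~\ref{as:main}. Let $w$ be an averaging rule of length $k$, and let $\tau$ be uniform on $\{k,\dots,2k\}$ and independent of $w$. Then for all $D\ge0$,
\[
\big(\E\,\Gap_D(\overline\vx_{w,\tau})^2\big)^{1/2}\le\frac{CR(R+D+K_D)}{\gamma}\,\Phi_k(w).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sums}, Lemma~\ref{lem:parseval} applies to $Y_j=\vz^j-\vz^*$ in the norm $\|\cdot\|_U$ with $M=CR$. It also applies to $Y_j=\sum_{l<j}q_l$ with $M=CR^2$. The first differences of these sequences are $-\vv^j$ and $q_j$. Insert both estimates in \eqref{eq:fundamental} and use Minkowski's inequality.
\end{proof}

\begin{theorem}[Convergence of sparse averages]\label{thm:sparseupper}
For all $k\ge3$ and $m\ge1$, there is an averaging rule $w$ of length $k$ with at most $m$ nonzero weights such that PPA, FBS, and PRS satisfy, under Assumption~\ref{as:main} and for all $D\ge0$,
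\[
\Big(\E\,\Gap_D\Big(\sum_{j=0}^kw_j\vx^j\Big)^2\Big)^{1/2}\le\frac{CR(R+D+K_D)}{\gamma}\Big(\frac1{m^{3/4}\sqrt k}+\frac1k\Big).
\]
\end{theorem}
\begin{proof}
Put $n=\lfloor k/3\rfloor$. Replacing $m$ by $\min\{m,\lfloor n^{2/3}\rfloor\}$, we may assume that $m\le n^{2/3}$. Let $h=\lfloor n^{1/2}m^{-1/4}\rfloor$, so that $h\ge1$ and $mh\le n$. For $l=0,\dots,m-1$, draw $j_l$ uniformly from $\{lh,\dots,lh+h-1\}$, independently. Let $w'$ be the rule of length $n$ that gives weight $1/m$ to each $j_l$.

The mean of $w'$ is uniform on $mh$ consecutive indices, so $|\E\widehat{w'}(\omega)|\le\pi/(mh\omega)$ for $0<\omega\le\pi$. Each variable $e^{\ii\omega j_l}$ has variance at most $\omega^2h^2$. Therefore
\begin{equation}\label{eq:stratified}
\Phi_n(w')\le\sup_{0<\omega\le\pi}\frac\omega{1+n\omega^2}\Big(\frac\pi{mh\omega}+\frac{\omega h}{\sqrt m}\Big)
\le\frac\pi{mh}+\frac h{n\sqrt m}\le\frac{2\pi+1}{m^{3/4}\sqrt n}.
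\end{equation}
Let $w$ be $w'$ shifted by an independent uniform $\tau\in\{n,\dots,2n\}$, and apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The outcome of the sampling can be checked. For PPA and FBS, inequality \eqref{eq:onestep} gives
\[
\gamma\lambda\,\cG\Big(\sum_jw_j\vx^j;\vx\Big)\le\sum_jw_j\dotp{\vv^j,\vz^j-\vz^0}_U+\|\vx-\vz^0\|_U\Big\|\sum_jw_j\vv^j\Big\|_U.
\]
Both sums can be accumulated during the run, and they form an accuracy certificate in the sense of \cite{NOR}.
\end{remark}

\section{Worst-case problems}\label{sec:construction}
In this section we construct convex problems on which the Chambolle-Pock method follows a prescribed trajectory. Fix $\lambda\in(0,2)$ and $\sigma\in(0,1)$.

\subsection{Test problems}
Let $\cE$ be a Euclidean space, define $B:\cE^2\to\cE$ by $B(x_1,x_2)=\sigma x_2$, and consider
\[
\operatorname*{minimize}_{x\in\cE^2}\ f(x)\quad\text{subject to}\quad Bx=0.
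\]
Its optimality conditions are Problem~\ref{prob:main} on $\vH=\cE^2\times\cE$ with $\vf(x,y)=f(x)$, $\vg=0$, and $\vS(x,y)=(B^*y,-Bx)$. Take $\gamma=1$ and $U(x,y)=(x-B^*y,\,y-Bx)$, so that $U\succcurlyeq(1-\sigma)I$. Then PPA is the relaxed Chambolle-Pock method \cite{HY}:
\begin{equation}\label{eq:CP}
T(x,y)=(x^+,y^+),\qquad x^+=\operatorname{prox}_f(x-B^*y),\qquad y^+=y+B(2x^+-x).
\end{equation}

\begin{definition}[Test problems]
A \emph{test problem} is an instance of this form, together with a starting point, in which $f$ is a maximum of finitely many affine functions, $f\ge0=f(0)$, and $\|\vz^0\|_U\le1$. We take $\vz^*=0$.
\end{definition}

When $\vg=0$, both FBS (with $\beta$ large) and PRS (with $\vartheta=1$) reduce to PPA, and $K_D=0$. Lower bounds on test problems therefore apply to all three algorithms. Comparing with the points $(0,y')$ for $\|y'\|\le1$ shows that
\begin{equation}\label{eq:gapfeas}
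\Gap_1(x,y)\ge f(x)+\|Bx\|\ge\|Bx\|.
\end{equation}

\subsection{Interpolating a trajectory}
Let $p=(p_j)_{j\ge0}$ be a sequence in a real Hilbert space. Put $\delta=\Delta/\lambda$ and define
\[
r=(1+\delta)p,\qquad s=(1+\delta)r,\qquad t=\delta r.
\]
Fix $k\ge1$ and let $\mathcal I=\{0,\dots,k\}\cup\{*\}$. The index $*$ represents the solution: every sequence is zero there, and $*+1=*$. For $j,l\in\mathcal I$, define
\begin{equation}\label{eq:Q}
Q_{jl}(p)=-\sigma^2\dotp{t_j-t_l,s_j-s_l}-(1-\sigma^2)\dotp{\delta^2p_j,t_j-t_l}.
\end{equation}
This quantity is homogeneous of degree two and additive over orthogonal direct sums of sequences. Since $s=r+t$ and $r_{j+1}=r_j+\lambda t_j$, we also have
\begin{equation}\label{eq:Q2}
\begin{split}
Q_{jl}(p)={}&\frac{\sigma^2}{2\lambda}\big(\|r_j-r_l\|^2-\|r_{j+1}-r_{l+1}\|^2\big)\\
&-\sigma^2\Big(1-\frac\lambda2\Big)\|t_j-t_l\|^2-(1-\sigma^2)\dotp{\delta^2p_j,t_j-t_l}.
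\end{split}
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
Suppose that $Q_{jl}(p)\ge0$ for all $j,l\in\mathcal I$, and let $\cE$ be the span of $p_0,\dots,p_{k+2}$. There is a maximum $f$ of finitely many affine functions on $\cE^2$, with $f\ge0=f(0)$, such that the method \eqref{eq:iteration}, \eqref{eq:CP} has the iterates
\[
\vz^j=\big((\sigma r_j,\ \delta p_j),\ \sigma(1+2\delta)p_j\big)\qquad(0\le j\le k).
\]
Its outputs $\vx^j=(x^j,y^j)$ satisfy $x^j=(\sigma s_j,t_j)$ for $0\le j\le k$.
\end{lemma}
\begin{proof}
For $j\in\mathcal I$, put
\[
x^j=(\sigma s_j,t_j),\qquad\xi_j=\big(-\sigma t_j,\ -\sigma^2s_j-(1-\sigma^2)\delta^2p_j\big),\qquad f_j=-\sigma^2\dotp{s_j,t_j}.
\]
Expanding the inner products gives $f_l-f_j-\dotp{\xi_j,x^l-x^j}=Q_{jl}(p)\ge0$. Hence
\[
f(x)=\max_{j\in\mathcal I}\{f_j+\dotp{\xi_j,x-x^j}\}
\]
satisfies $f(x^j)=f_j$ and $\xi_j\in\partial f(x^j)$. The index $*$ gives $f\ge0=f(0)$.

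It remains to check that the stated sequence satisfies $T\vz^j=(1+\delta)\vz^j$ for $j\le k$. The primal part of $(1+\delta)\vz^j$ is $x^j$. Since $s=(1+2\delta+\delta^2)p$, the argument of the proximal map in \eqref{eq:CP} is
\[
\big(\sigma r_j,\ \delta p_j-\sigma^2(1+2\delta)p_j\big)=x^j+\xi_j,
\]
so its image is $x^j$. The dual increment in \eqref{eq:CP} is $\sigma(2t_j-\delta p_j)=\sigma\delta(1+2\delta)p_j$, which is the dual part of $\delta\vz^j$.
\end{proof}

For distinct $j,l\in\mathcal I$, let $d_{jl}=\min\{|j-l|,\sqrt k\}$, with $d_{jl}=\sqrt k$ if either index is $*$. Note that $d_{jl}\ge1$. The next lemma provides a sequence that satisfies every interpolation inequality with a margin.

\begin{lemma}[A slowly decaying component]\label{lem:slow}
There is a constant $c_1>0$, depending only on $\lambda$ and $\sigma$, such that for every $k\ge1$ some sequence $p^\circ$ satisfies $\|p^\circ_j\|\le1$ and $Q_{jl}(p^\circ)\ge c_1^2d_{jl}^2/k^2$ for all distinct $j,l\in\mathcal I$.
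\end{lemma}
\begin{proof}
Let $0<\varepsilon\le\lambda/4$. Until $\varepsilon$ is fixed, all constants are independent of it. Put $\omega_0=\varepsilon/\sqrt k$ and $\kappa=1-\varepsilon/k$. In the complex space $L^2([0,\omega_0],d\omega/\omega_0)$, viewed as a real Hilbert space, let
\[
p^\circ_j(\omega)=\kappa^je^{\ii\omega j}.
\]
On this sequence, $\delta$ acts as multiplication by $(\kappa e^{\ii\omega}-1)/\lambda$, whose modulus is at most $2\omega_0/\lambda\le1/2$. Writing $N_{jl}=\|r_j-r_l\|$, we obtain
\[
N_{jl}\ge\tfrac12\|p^\circ_j-p^\circ_l\|,\quad\|r_{j+1}-r_{l+1}\|=\kappa N_{jl},\quad\|t_j-t_l\|\le C\omega_0N_{jl},\quad\|\delta^2p^\circ_j\|\le C\omega_0^2.
\]
Since $\kappa^k\ge1-\varepsilon\ge1/2$, distinct integers $j,l\in\mathcal I$ satisfy $\|p^\circ_j\|\ge1/2$ and
\[
\|p^\circ_j-p^\circ_l\|^2\ge2\kappa^{j+l}\Big(1-\frac{\sin(\omega_0(j-l))}{\omega_0(j-l)}\Big)\ge c\min\{\omega_0^2|j-l|^2,1\}.
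\]
As $\omega_0\sqrt k\le1$, it follows that $N_{jl}\ge c\omega_0d_{jl}\ge c\omega_0$ for all distinct $j,l\in\mathcal I$. Now \eqref{eq:Q2} and $1-\kappa^2\ge\varepsilon/k$ give
\[
Q_{jl}(p^\circ)\ge\frac{\sigma^2\varepsilon}{2\lambda k}N_{jl}^2-C\omega_0^2N_{jl}^2-C\omega_0^3N_{jl}
\ge\Big(\frac{\sigma^2\varepsilon}{2\lambda}-C\varepsilon^2\Big)\frac{N_{jl}^2}k.
\]
Fix $\varepsilon$ so that the last bracket is positive, and use $N_{jl}^2\ge c\varepsilon^2d_{jl}^2/k$.
\end{proof}

This margin can compensate for a second sequence that violates the inequalities.

\begin{definition}[Admissible sequences]
Let $M>0$. A sequence $p$ is \emph{$(k,M)$-admissible} if $\|p_0\|,\|p_1\|\le M$ and $Q_{jl}(p)\ge-M^2d_{jl}^2/k^2$ for all distinct $j,l\in\mathcal I$.
\end{definition}

The direct sum of two $(k,M)$-admissible sequences is $(k,\sqrt2M)$-admissible.

\begin{proposition}[Realizing admissible sequences]\label{prop:realize}
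If $p$ is $(k,M)$-admissible, then there is a test problem with $\dim\cE\le k+3$ such that, for all $w\in\R^{k+1}$,
\[
\Gap_1\Big(\sum_{j=0}^kw_j\vx^j\Big)\ge\frac cM\Big\|\sum_{j=0}^kw_jt_j\Big\|.
\]
\end{proposition}
\begin{proof}
For every $c_2>0$, the sequence $c_2\big(p^\circ\oplus(c_1/M)p\big)$ satisfies the hypothesis of Lemma~\ref{lem:interp}. The starting point is a fixed linear function of its first two terms, whose norms are at most $c_2(1+c_1^2)^{1/2}$. So we can choose $c_2$, depending only on $\lambda$ and $\sigma$, such that $\|\vz^0\|_U\le1$. The component of $Bx^j$ in the second summand is $\sigma c_1c_2t_j/M$. Apply \eqref{eq:gapfeas}.
\end{proof}

\subsection{Three admissible families}

\begin{lemma}\label{lem:families}
In each of the following cases, there is a $(k,C)$-admissible sequence with the stated property.
\begin{enumerate}
\item\label{fam:osc} \textbf{Undamped oscillations.} Let $\nu$ be a Borel measure on $[-\pi,\pi]$ with $\int(1+k^2\omega^4)\,d\nu\le1$. The property is that $\|\sum_jw_jt_j\|^2\ge c\int\omega^2|\widehat w(\omega)|^2\,d\nu$ for all $w\in\R^{k+1}$.
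\item\label{fam:drift} \textbf{Drift.} The property is that $t_j=1/(\lambda k)$ for all $j\ge0$.
\item\label{fam:scale} \textbf{Motion on one time scale.} Let $1\le b\le8k$, and let $Y:\Z\to\R$ satisfy $|Y|\le b$, $|\Delta Y|\le1$, and $|\Delta^2Y|\le1/b$. The property is that $t_j=\eta_b\Delta Y_j/\lambda$, where $\eta_b=\min\{\sqrt b/k,\,1/\sqrt{bk}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~\ref{fam:osc}: Let $p_j(\omega)=e^{\ii\omega j}$ in $L^2(\nu)$. Then $\|p_j\|\le1$. The operator $\delta$ multiplies by $(e^{\ii\omega}-1)/\lambda$, and $1+\delta$ multiplies by $(e^{\ii\omega}-(1-\lambda))/\lambda$. The second multiplier is bounded above and away from zero because $|1-\lambda|<1$. This proves the stated lower bound.

The hypothesis gives $\int\omega^2\,d\nu\le1/(2k)$ and $\int\omega^4\,d\nu\le1/k^2$. Hence $\|t_j\|\le C/\sqrt k$ and $\|\Delta t_j\|+\|\delta^2p_j\|\le C/k$, so that $\|t_j-t_l\|\le Cd_{jl}/k$. Multiplication by $e^{\ii\omega}$ is an isometry, so the first term in \eqref{eq:Q2} vanishes. The other two terms are at least $-Cd_{jl}^2/k^2$ because $d_{jl}\ge1$.

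Part~\ref{fam:drift}: Let $p_j=j/k$. Then $t_j=1/(\lambda k)$, $\delta^2p=0$, and $|s_j|\le C$ for $j\le k$. By \eqref{eq:Q}, $Q_{jl}=0$ for integer indices, and $|Q_{jl}|\le C/k=Cd_{jl}^2/k^2$ if one index is $*$.

Part~\ref{fam:scale}: Let $p_j=\lambda\eta_b\sum_{n\ge0}(1-\lambda)^nY_{j-1-n}$. Then $r=\eta_bY$, $|p_j|\le C\eta_bb\le C$, and $|\delta^2p_j|\le C\eta_b/b$. For distinct $j,l\in\mathcal I$, put $a=\min\{|j-l|/b,1\}$, with $a=1$ if one index is $*$. The bounds on $Y$ imply $|t_j-t_l|\le C\eta_ba$ and $|s_j-s_l|\le C\eta_bba$. Since $ba\ge1$, formula \eqref{eq:Q} gives
\[
|Q_{jl}|\le C\eta_b^2ba^2=C\,\frac{\min\{b^2,k\}\,a^2}{k^2}\le C\,\frac{d_{jl}^2}{k^2}.\qedhere
\]
\end{proof}

\section{Sharpness of the rates}
We now match Theorems~\ref{thm:upper} and~\ref{thm:sparseupper}. Recall that $\lambda\in(0,2)$ and $\sigma\in(0,1)$ are arbitrary and fixed.

\begin{theorem}[Lower bound for every averaging rule]\label{thm:lower}
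For every averaging rule $w$ of length $k$, there is a test problem such that, for every $\tau\in\{0,\dots,2k\}$,
\[
\big(\E\,\Gap_1(\overline\vx_{w,\tau})^2\big)^{1/2}\ge c\,\Phi_k(w).
\]
In particular, the same bound holds for the random $\tau$ of Theorem~\ref{thm:upper}.
\end{theorem}
\begin{proof}
Let $\omega$ attain the maximum in $\Phi_k(w)$, and let $\nu$ put mass $(1+9k^2\omega^4)^{-1}$ at $\omega$. Apply Part~\ref{fam:osc} of Lemma~\ref{lem:families} and Proposition~\ref{prop:realize} with $3k$ in place of $k$. Shifting the weights does not change $|\widehat w|$. Thus every realization of $w$ satisfies
\[
\Gap_1(\overline\vx_{w,\tau})\ge\frac{c\,\omega\,|\widehat w(\omega)|}{1+k\omega^2}.
\]
Square and take expectations.
\end{proof}

In the next theorem a single problem defeats all sparse combinations at once. It therefore applies to rules that inspect the problem and the entire run.

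\begin{theorem}[Lower bound for sparse combinations]\label{thm:sparselower}
Let $k\ge1$ and $1\le m\le k+1$. There is a test problem with $\dim\cE\le k+3$ such that
\[
\Gap_1\Big(\sum_{j=0}^kw_j\vx^j\Big)\ge c\Big(\frac1{m^{3/4}\sqrt k}+\frac1k\Big)
\]
for every $w\in\R^{k+1}$ with $\sum_jw_j=1$ and at most $m$ nonzero entries.
\end{theorem}
\begin{proof}
Put $h=\lceil k^{1/2}m^{-1/4}\rceil$ and $\ell=mh$, so that $\ell\le Cm^{3/4}\sqrt k$. Define
\[
V(\omega)=\frac{\ell}{1+\ell^2\omega^2+\ell^2h^4\omega^6}\qquad(|\omega|\le\pi).
\]
Then $\int V\,d\omega\le\pi$, and
\[
\int\omega^4V\,d\omega\le\frac1\ell\int_\R\frac{\omega^2\,d\omega}{1+h^4\omega^4}\le\frac C{mh^4}\le\frac C{k^2}.
\]
So Part~\ref{fam:osc} of Lemma~\ref{lem:families} applies to $d\nu=cV\,d\omega$. Take the direct sum of the resulting sequence with the one in Part~\ref{fam:drift}. Proposition~\ref{prop:realize} gives a test problem on which, whenever $\sum_jw_j=1$,
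\begin{equation}\label{eq:twoterms}
\Gap_1\Big(\sum_jw_j\vx^j\Big)^2\ge c\int\omega^2|\widehat w|^2V\,d\omega+\frac c{k^2}.
\end{equation}

Now suppose that $w$ has at most $m$ nonzero entries. We bound the integral by pairing $w$ with a sequence whose slope is $1$ on the support of $w$. Let $P\subset\Z$ be the set of integers within distance $2h$ of that support. It is a union of at most $m$ intervals, and $|P|\le5\ell$. Define $X_j=0$ for $j\le\min P$, and then
\[
X_{j+1}=\begin{cases}X_j+1,&j\in P,\\ \max\{X_j-1,0\},&j\notin P.\end{cases}
\]
The sequence $X$ makes $|P|$ upward steps and $|P|$ downward steps. Hence $0\le X\le5\ell$, and $X$ is nonzero at no more than $10\ell$ indices. It can leave zero only at the left end of a maximal interval of $P$, so its support is a union of at most $m$ intervals.

Let $Y=A_h^2X$. Then $Y$ is nonzero at no more than $10\ell+2mh=12\ell$ indices, and
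\[
|Y|\le5\ell,\qquad|\Delta Y|\le1,\qquad|\Delta^3Y|\le4/h^2,\qquad\Delta Y_j=1\ \text{ whenever }w_j\ne0.
\]
Parseval's identity therefore gives
\[
\int\frac{|\widehat Y|^2}V\,d\omega\le\frac C\ell\sum_j\big(Y_j^2+\ell^2(\Delta Y_j)^2+\ell^2h^4(\Delta^3Y_j)^2\big)\le C\ell^2.
\]
By Parseval's identity and the Cauchy-Schwarz inequality,
\[
1=\sum_jw_j\Delta Y_j\le\frac1{2\pi}\int|\omega|\,|\widehat w|\,|\widehat Y|\,d\omega\le C\ell\Big(\int\omega^2|\widehat w|^2V\,d\omega\Big)^{1/2}.
\]
Insert this estimate in \eqref{eq:twoterms}.
\end{proof}

\begin{remark}
By \eqref{eq:gapfeas}, the proofs bound the constraint violation from below. They also give lower bounds for a Lipschitz objective. Replace the constraint by the penalty $(1-\sigma)^{-1/2}\|Bx\|$. This adds a projection onto a ball to the dual step in \eqref{eq:CP}. The projection is inactive because $\|y^j\|\le(1-\sigma)^{-1/2}\|\vx^j\|_U\le(1-\sigma)^{-1/2}$. The iterates are unchanged, and the objective error at $x$ is at least $\|Bx\|$.
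\end{remark}

\section{Applications and variations}
\subsection{Deterministic weights}
Theorem~\ref{thm:sparseupper} implies that on each problem, some average of $O(k^{2/3})$ iterates has gap $O(1/k)$. No single choice of weights does this on all problems.

\begin{theorem}[Weights fixed in advance]\label{thm:fixed}
Let $1\le m\le k$, and let $w\in\R^{k+1}$ be a deterministic probability vector with at most $m$ nonzero entries. There is a test problem such that
\[
\Gap_1\Big(\sum_{j=0}^kw_j\vx^j\Big)\ge\frac ck\Big(\frac km\Big)^{1/4}.
\]
\end{theorem}
\begin{proof}
Choose powers of two $b_0\in[\sqrt{k/m},2\sqrt{k/m})$ and $b_1\in[2mb_0,4mb_0)$. Then $b_1\le8\sqrt{km}\le8k$. Let $F:\Z\to\{0,1\}$ equal $1$ exactly on $\{j+l:w_j\ne0,\ 0\le l<b_0\}$. We have $A_{b_0}F=1$ on the support of $w$, and $A_{b_1}F\le mb_0/b_1\le1/2$ everywhere.

For each power of two $b\in[b_0,b_1)$, put $Y^b=-(b/2)A_b^2F$. Then
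\[
\Delta Y^b=A_bF-A_{2b}F,\qquad\Delta^2Y^b_j=-\frac{F_{j+2b}-2F_{j+b}+F_j}{2b},
\]
so $Y^b$ satisfies the hypotheses of Part~\ref{fam:scale} of Lemma~\ref{lem:families}. Summing over these $b$ gives
\[
\sum_b\sum_jw_j\Delta Y^b_j\ge\frac12,\qquad
\sum_b\frac1{\eta_b}\le C\Big(\frac k{\sqrt{b_0}}+\sqrt{b_1k}\Big)\le Cm^{1/4}k^{3/4}.
\]
Hence $\eta_b\sum_jw_j\Delta Y^b_j\ge cm^{-1/4}k^{-3/4}$ for some $b$. Apply Proposition~\ref{prop:realize} to the corresponding admissible sequence.
\end{proof}

\subsection{Affine iterations}
The map $T$ is affine on unconstrained quadratic and bilinear problems. In that case, periodic sampling already beats the rate in Theorem~\ref{thm:sparselower}.

\begin{proposition}[Periodic sampling of affine iterations]\label{prop:affine}
Suppose that Assumption~\ref{as:main} holds and that $T$ is affine. Let $1\le h\le k$, let $w$ be uniform on the multiples of $h$ in $\{0,\dots,k\}$, and let $\tau$ be uniform on $\{k,\dots,2k\}$. Then
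\[
\E\,\Gap_D(\overline\vx_{w,\tau})\le\frac{CR(R+D+K_D)}\gamma\Big(\frac1k+e^{-ck/h^2}\Big).
\]
In particular, $O(\sqrt{k\log k})$ iterates suffice for an expected gap of $O(1/k)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sums}, $\E\sum_jw_jq_{\tau+j}\le CR^2/k$. Put $\theta=\alpha\lambda$ and $m=\lfloor k/h\rfloor+1$. The linear part of the map in \eqref{eq:iteration} is $(1-\theta)I+\theta N$, where $N$ is a contraction in $\|\cdot\|_U$. Von Neumann's inequality \cite{vN} bounds the norm of a polynomial in $N$ by its maximum modulus on the closed unit disc. Thus
\[
\Big\|\sum_jw_j\vv^{\tau+j}\Big\|_U\le R\max_{|\zeta-1+\theta|\le\theta}\Big|\zeta^\tau(1-\zeta)\frac1m\sum_{l=0}^{m-1}\zeta^{lh}\Big|.
\]
On this disc, $|\zeta|^2\le1-c|1-\zeta|^2$. If $|1-\zeta|>1/h$, the expression being maximized is at most $2e^{-ck/h^2}$. Otherwise $|1+\zeta+\dots+\zeta^{h-1}|\ge h/2$, and the expression is at most
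\[
\frac{|1-\zeta^{mh}|}{m\,|1+\zeta+\dots+\zeta^{h-1}|}\le\frac4{mh}\le\frac4k.
\]
Now use \eqref{eq:fundamental}. For the last claim, take $h$ to be a sufficiently small multiple of $\sqrt{k/\log k}$, rounded to a positive integer.
\end{proof}

\subsection{Variable metrics}\label{sec:variable}
The ergodic rate in \cite{Davis} allows the metric to decrease from step to step. This freedom changes the exponent of $m$ from $3/4$ to $1/2$. Consider the unrelaxed variable metric PPA with $\vg=0$:
\begin{equation}\label{eq:vm}
\vx^j=\vz^{j+1}=J_{U_j^{-1}(\partial\vf+\vS)}\vz^j,\qquad\rho I\preccurlyeq U_{j+1}\preccurlyeq U_j\preccurlyeq\mu I.
\end{equation}
Let $\vz^*$ solve Problem~\ref{prob:main}, suppose that $\|\vz^0-\vz^*\|\le1$, and define $\Gap_1$ using the original norm of $\vH$.

\begin{theorem}[Sparse averages under variable metrics]\label{thm:variable}
Let $1\le m\le k$.
\begin{enumerate}
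\item If $\overline\vx$ is the mean of $m$ independent uniform samples from $\vx^0,\dots,\vx^k$, then $(\E\,\Gap_1(\overline\vx)^2)^{1/2}\le C/\sqrt{mk}$, where $C$ depends only on $\rho$ and $\mu$.
\item There is an instance of \eqref{eq:vm} with $\vf=0$, $\rho=1/7$, and $\mu=4/3$ on which every affine combination $\overline\vx$ of at most $m$ of the points $\vx^0,\dots,\vx^k$ has $\Gap_1(\overline\vx)\ge1/\sqrt{m(k+3)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1: Put $\xi^j=U_j(\vz^j-\vz^{j+1})\in(\partial\vf+\vS)\vx^j$. Then
\[
2\cG(\vx^j;\vx)\le2\dotp{\xi^j,\vx^j-\vx}\le\|\vz^j-\vx\|_{U_j}^2-\|\vz^{j+1}-\vx\|_{U_{j+1}}^2-\|\vz^j-\vz^{j+1}\|_{U_j}^2.
\]
For $\vx=\vz^*$ the inner product is nonnegative, so $\|\vx^j-\vz^*\|\le C$ and $\sum_j\|\xi^j\|^2\le C$. For $\|\vx-\vz^*\|\le1$, the mean of $\dotp{\xi^j,\vx^j-\vx}$ over $0\le j\le k$ is at most $2\mu/(k+1)$.

Write $\dotp{\xi^j,\vx^j-\vx}$ as the inner product of $\Xi_j=(\dotp{\xi^j,\vx^j-\vz^*},\xi^j)$ with $(1,\vz^*-\vx)$. The mean of $\|\Xi_j\|^2$ over $0\le j\le k$ is at most $C/k$. Hence the mean of $m$ independent samples differs from the full mean by at most $C/\sqrt{mk}$ in root mean square. Jensen's inequality completes the proof.

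Part 2: Let $n\in\{k+2,k+3\}$ be even, and let $e_0,\dots,e_{n-1}$ be the standard basis of $\R^n$. The skew matrix $N$ with entries $N_{lj}=\operatorname{sign}(l-j)$ is invertible. Indeed, if $Nx=0$, then subtracting consecutive rows gives $x_{l+1}=-x_l$, and the first row then gives $x_0=0$.

Set $\vS=N^{-1}$, $\vz^*=0$, and $\vz^j=Ne_j/\sqrt n$ for $0\le j\le k+1$. For $j\le k$, define
\[
U_j^{-1}=\tfrac34I+\sum_{l=0}^j\big(2e_l+\tfrac12e_{l+1}\big)\big(2e_l+\tfrac12e_{l+1}\big)^T,
\]
and keep the metric constant afterward. The matrices $U_j^{-1}$ are nondecreasing and lie between $\frac34I$ and $7I$. Moreover, $\|\vz^0\|\le1$ and
\[
U_j^{-1}\vS\vz^{j+1}=\frac{U_j^{-1}e_{j+1}}{\sqrt n}=\frac{e_j+e_{j+1}}{\sqrt n}=\vz^j-\vz^{j+1}.
\]
So these points are the iterates of \eqref{eq:vm}. If $\overline\vx=\sum_jw_j\vx^j$ is an affine combination with at most $m$ terms, then $\Gap_1(\overline\vx)=\|\vS\overline\vx\|=\|w\|_2/\sqrt n\ge1/\sqrt{mn}$.
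\end{proof}

\subsection{New and old convergence rates}
Table~\ref{tab:rates} lists $\Phi_k(w)$, up to absolute constants, for several rules. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, each entry is the order of the worst-case root mean square gap after a random shift.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rule & Range & Order of $\Phi_k(w)$\\
\midrule
One iterate (cf.\ \cite[Section 4]{Davis}) & & $k^{-1/2}$\\
All iterates (cf.\ \cite[Section 3]{Davis}) & & $k^{-1}$\\
$m$ consecutive iterates & $m\le k$ & $\min\{k^{-1/2},m^{-1}\}$\\
Every $h$th iterate & $h\le\sqrt k$ & $h/k$\\
$m$ independent uniform samples & $m\le k$ & $(mk)^{-1/2}$\\
$m$ stratified samples, as in \eqref{eq:stratified} & $m\le k^{2/3}$ & $m^{-3/4}k^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates of equally weighted averages under Assumption~\ref{as:main}.}
\label{tab:rates}
\end{table}

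The entries are verified as follows. For $m$ consecutive indices, $|\widehat w(\omega)|\le\min\{1,\pi/(m\omega)\}$, and $|\widehat w(\omega)|\ge\cos1$ at $\omega=\min\{k^{-1/2},m^{-1}\}$. This gives the first three rows. For every $h$th iterate, frequencies $\omega\le\pi/h$ contribute at most $\pi/k$, and the others contribute at most $h/(\pi k)$. The matching lower bound follows from $|\widehat w(2\pi/h)|=1$ for $h\ge2$, and from \eqref{eq:range} for $h=1$. For independent samples, $\E|\widehat w|^2=1/m+(1-1/m)|\E\widehat w|^2$. The last row follows from \eqref{eq:stratified} and Theorems~\ref{thm:upper} and~\ref{thm:sparselower}.

Thus keeping only every $h$th iterate costs a factor of order $h$ in the worst case. By Proposition~\ref{prop:affine}, it costs only a constant factor for affine iterations until $h$ reaches order $\sqrt{k/\log k}$.

\section{Conclusion}
For three primal-dual splitting schemes with constant parameters, we found the worst-case order of the gap for every randomly shifted averaging rule. We also showed that the best worst-case gap obtainable from $m$ iterates has order $m^{-3/4}k^{-1/2}+k^{-1}$. The ergodic rate can therefore be kept while all but order $k^{2/3}$ of the iterates are discarded, and this exponent cannot be lowered.

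The lower bounds use problems that depend on $k$ and have dimension $O(k)$, so they do not rule out faster asymptotic convergence on a fixed problem. We have not determined the exact trade-off for deterministic weights fixed in advance when $1\ll m\ll k$. Our upper bounds rely on averagedness, and we have not extended them to forward-backward-forward splitting.

\end{document}
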